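# A Near-Optimal Perturbation Matrix for Every Query Template on up to M/ln²M of M Boolean Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In perturbation-based mining, each client randomizes her record once, before the miner knows which attributes he will study. We ask which perturbation matrix she should use when its amplification is limited to $\gamma=e^\varepsilon$, with $\varepsilon\ge1$.

Let records have $M$ Boolean attributes, with $M$ large. The miner may apply a function of $k\le M/\ln^2M$ bits to any $k$ attributes, with any signs. We prove that one scheme is nearly optimal for every such function: sample attributes at random and apply the gamma-diagonal matrix to the sample. Suppose that the function takes values in $[0,1]$ and that some non-interactive protocol attains error $\alpha$ with $N\ge\alpha^{-2}$ clients. If $\varepsilon$ exceeds a large constant times $\ln M\ln N$, the sampling scheme attains error $7\alpha$ with $O(N)$ clients and amplification $\gamma^{1.39}$. Otherwise it does so with $O(N^{1+O(\ln\ln M/\ln(M/k))})$ clients and amplification $\gamma$.

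We also determine the number of clients needed to estimate itemset supports to small constant error, up to a constant factor in the exponent, for all lengths and all $1\le\varepsilon\le M$. For unrestricted length it is $\exp(\Theta(\min\{\sqrt M,M/\varepsilon\}))$.

## 1 Introduction

Suppose that a health agency collects long questionnaires from people who do not trust it. Each person randomizes her answers before sending them. Years later, one analyst asks how often twenty particular symptoms occur together. Another asks how many people match most of a profile of a thousand markers. The randomization had to be fixed before either question was known.

Agrawal and Haritsa [1] proposed treating this choice as a matrix design problem. A randomization method is a stochastic matrix, and strict privacy bounds the ratio of any two entries in a row by a number $\gamma$ [2]. This condition is now called local differential privacy [3]. They showed that the *gamma-diagonal* matrix has the smallest condition number among the admissible symmetric positive definite matrices. For $M$ Boolean attributes, however, that condition number is $1+2^M/(\gamma-1)$, and it concerns recovery of the entire distribution. Their result does not tell us which matrix is best for the statistics that a miner wants.

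For small $\varepsilon=\ln\gamma$, a near-optimal matrix can be derived from a factorization of the query workload [4]. For large $\varepsilon$, optimal matrices are known for particular tasks, such as histograms and means [6–9]. Large $\varepsilon$ is hard to avoid with long records. For instance, flipping each attribute with a fixed probability makes $\varepsilon$ proportional to $M$.

### 1.1 Sampling as a General Solution

A matrix may encode the record in many ways, using hashes, parities, noisy sums or error-correcting codes. We show that when the queried attributes are not known in advance, and number at most $M/\ln^2M$, no encoding does much better than a random sample of the attributes.

The proof converts an estimator for an arbitrary matrix into one that reads only a few random attributes. Its second moment does not increase, and the added bias can be made exponentially small. This precision is needed because a protocol with many clients can exploit a very weak signal in each report.

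### 1.2 Contributions

All results concern non-interactive protocols with $\varepsilon\ge1$.

- For every query template on $k\le M/\ln^2M$ Boolean attributes, sampled gamma-diagonal perturbation nearly matches every other matrix (Theorem 2) and every protocol (Corollary 3).
- For sufficiently large $\varepsilon$, it matches second moments within a factor $1+\eta$, at amplification $\gamma^{\ln4+\eta}$ and with a small added bias. The exponent $\ln4$ is the best possible for this guarantee (Proposition 9).
- We prove a sparsification lemma for distributions of bounded density on the cube (Lemma 4). It is the main new tool.
- We determine the optimal number of clients, at small constant error and up to a constant factor in the exponent, for itemsets over arbitrary categorical attributes (Theorem 7). We do the same for profile-matching queries in a stated range of parameters (Theorem 8).

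### 1.3 Organization

Section 2 fixes the model, and Section 3 states the main theorem. Its proof occupies Sections 4 and 5. Section 6 treats itemsets. Section 7 treats profile matching and the exponent $\ln4$. Earlier work is discussed in Section 8, and open questions in Section 9.

## 2 The Framework

**Data Model.** There are $N$ clients, whose records are drawn independently from an unknown distribution $P$. Except in Section 6, records lie in $\{\pm1\}^M$.

A *template* is a function $g:\{\pm1\}^k\to\mathbb R$. Its *queries* are
$$q_{\sigma,a}(u)=g(a\circ u_\sigma).$$
Here $\sigma:[k]\to[M]$ is an injection, $u_\sigma=(u_{\sigma(1)},\dots,u_{\sigma(k)})$, $a\in\{\pm1\}^k$, and $\circ$ is the coordinatewise product. The answer to a query $q$ is its mean $Pq$. For example, the AND template gives the supports of all itemsets of length $k$.

**Perturbation Model.** A client with record $u$ sends report $v$ with probability $A_{vu}$. In a general *protocol*, the matrix may depend on the client and on a public random seed, but not on other reports. Seeds and reports range over finite sets.

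### 2.1 Privacy Guarantees

A matrix has *amplification* $\gamma=e^\varepsilon$ if $A_{vu}\le\gamma A_{vu'}$ for all $v,u,u'$. A protocol has amplification $\gamma$ if all its matrices do. We discard zero rows, so all entries are positive.

### 2.2 Reconstruction Model

An *$(\alpha,\kappa)$-reconstruction* of a query $q$ is a real function $R$ of the report $V$ such that, for every record $u$,
$$\big|\mathbb E[R(V)\mid u]-q(u)\big|\le\alpha,\qquad \mathbb E[R(V)^2\mid u]\le\kappa .$$
A reconstruction of a template consists of one such function $R_{\sigma,a}$ for each of its queries.

### 2.3 Estimation Error

A protocol is *$\alpha$-accurate* for a family of queries if, for each $P$ and each query, the miner's estimate is within $\alpha$ of the answer with probability at least $2/3$. Taking medians makes all estimates accurate simultaneously, at the cost of a factor logarithmic in the number of queries.

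By Chebyshev's inequality, averaging an $(\alpha_1,\kappa)$-reconstruction over $\lceil3\kappa/\alpha_2^2\rceil$ clients is $(\alpha_1+\alpha_2)$-accurate. Conversely, arbitrary estimators gain little over averages. This principle is known [12–14], and we prove the version that we need.

**Lemma 1.** *Suppose that a protocol with $N$ clients and amplification $\gamma$ is $\alpha$-accurate for a family of $[0,1]$-valued queries. Then a single matrix of amplification $\gamma$ has a $\big(5\alpha,\,5(9\alpha\sqrt N+1)^2\big)$-reconstruction of every query in the family.*

**Proof.** Let $A$ draw a uniform client index and a seed, and output both together with the corresponding report. Fix a query $q$.

If $|Pq-Qq|>2\alpha$, the transcripts under $P$ and $Q$ have total variation distance at least $1/3$. Squared Hellinger distance is at least squared total variation, is subadditive over independent reports, and is at most $\chi^2$. Hence $\chi^2(AQ\|AP)\ge1/(9N)$. Applying this to $P$ and a mixture of $P$ and $Q$ gives, for all $P$ and $Q$,
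$$|Pq-Qq|\le2\alpha+6\alpha\sqrt{N\chi^2(AQ\|AP)}.\tag{1}$$

For $\lambda>0$, the minimax theorem gives
$$\min_R\Big[\|q-A^{\mathsf T}R\|_\infty+\lambda\|A^{\mathsf T}R^2\|_\infty\Big]=\max_{\|\psi\|_1\le1,\;P}\Big[\langle\psi,q\rangle-\frac{X}{4\lambda}\Big],\qquad X=\sum_v\frac{(A\psi)_v^2}{(AP)_v}.\tag{2}$$
Write $\psi=\psi_0+wP$, where $\psi_0$ has total mass zero. Then $X=w^2+\sum_v(A\psi_0)_v^2/(AP)_v$, and the negative part $\psi_0^-$ has mass at most one. Define distributions
$$P_1=\psi_0^-/2+(1-\|\psi_0^-\|_1/2)P,\qquad Q_1=P_1+\psi_0/2.$$
Since $P_1\ge P/2$, we have $\chi^2(AQ_1\|AP_1)\le X/2$. By (1) and $|w|\le\sqrt X$,
$$\langle\psi,q\rangle\le4\alpha+(9\alpha\sqrt N+1)\sqrt X.$$
With $\lambda=\alpha/(9\alpha\sqrt N+1)^2$, the value of (2) is therefore at most $5\alpha$. Both bounds follow. ∎

## 3 Choice of Perturbation Matrix

The gamma-diagonal matrix on $n$ values has diagonal entries $\gamma/(\gamma+n-1)$ and off-diagonal entries $1/(\gamma+n-1)$. Its condition number is $c=1+n/(\gamma-1)$ [1].

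The *sampled gamma-diagonal matrix* $G(\mu,\gamma)$ acts as follows.

1. Form a set $D$ by including each attribute independently with probability $\mu$.
2. Perturb $u_D$ with the gamma-diagonal matrix on its $2^{|D|}$ possible values.
3. Report $D$ and the perturbed value.

Since $D$ is independent of the record, the amplification is $\gamma$. The following theorem compares this scheme with an arbitrary matrix.

**Theorem 2.** *For every $\eta\in(0,1]$ there is a constant $K$ with the following property. Let $M\ge K$, $k\le M/\ln^2M$, $\varepsilon\ge1$ and $0<\delta\le1/2$. Suppose that some matrix of amplification $\gamma=e^\varepsilon$ has an $(\alpha,\kappa)$-reconstruction of a template $g$ on $k$ bits.*

*(a) If $\varepsilon\ge K\ln M\ln(1/\delta)$, then $G(\mu,\gamma^{\ln4+\eta})$ has an*
$$\big(\alpha+\sqrt{\kappa\delta},\ (1+\eta)\kappa\big)\text{-reconstruction of }g.$$
*The rate $\mu\le3\varepsilon/M$ depends only on $M$, $\varepsilon$ and $\eta$.*

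*(b) Otherwise, $G(\mu,\gamma)$ has an*
$$\big(\alpha+\sqrt{\kappa\delta},\ \kappa\,\delta^{-O(\ln\ln M/\ln(M/k))}\big)\text{-reconstruction of }g.$$
*The rate $\mu$ depends only on $M,k,\varepsilon,\delta,\eta$, and the implied constant only on $\eta$.*

In case (a), a single matrix serves all templates at once, even though the competing matrix may be tailored to each one.

**Corollary 3.** *There is an absolute constant $K$ with the following property. Let $M\ge K$, $k\le M/\ln^2M$, $\varepsilon\ge1$ and $\alpha\le1/2$. Suppose that a protocol of amplification $\gamma=e^\varepsilon$ with $N\ge\alpha^{-2}$ clients is $\alpha$-accurate for a $[0,1]$-valued template on $k$ bits. Then sampled gamma-diagonal perturbation is $7\alpha$-accurate for that template*

- *with amplification $\gamma^{1.39}$ and $O(N)$ clients, if $\varepsilon\ge K\ln M\ln(500N)$;*
- *with amplification $\gamma$ and $O\big(N^{1+O(\ln\ln M/\ln(M/k))}\big)$ clients, otherwise.*

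**Proof.** Lemma 1 gives a $(5\alpha,500\alpha^2N)$-reconstruction. Apply Theorem 2 with $\eta=1.39-\ln4$ and $\delta=1/(500N)$. The bias becomes at most $6\alpha$. Now average over clients. ∎

In the second case the number of clients is always polynomial in $N$. It is $O(N^{1+o(1)})$ when $k\le M^{0.99}$.

## 4 Sparsifying the Perturbation Matrix

If the record is uniformly distributed, its conditional density given any report is at most $\gamma$. We show that, on a random set of coordinates, such a distribution can be replaced by that of a real vector whose entries are mostly zero.

### 4.1 The Sparsification Lemma

Let $M\ge2$ and $\ell=\ln(2M^2)$. For $\zeta\in(0,1]$, $\delta\in(0,1)$ and an integer $1\le m\le\zeta M/(12\ell)$, put
$$p=\frac mM,\qquad t=\min\Big\{m,\ \Big\lfloor(2+\zeta)p\varepsilon+\frac{65}{\zeta}\ln\frac2\delta\Big\rfloor\Big\}.\tag{3}$$

**Lemma 4.** *Let $Z\in\{\pm1\}^M$ have density $f\le e^\varepsilon$ with respect to the uniform distribution. There are a uniformly random injection $\sigma:[m]\to[M]$ and a jointly distributed vector $T^*\in\mathbb R^m$ with the following properties.*

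*(i) For every injection $\sigma_0$ and every multilinear polynomial $F$,*
$$\mathbb E[F(T^*)\mid\sigma=\sigma_0]=\mathbb EF(Z_{\sigma_0}),\qquad \mathbb E[F(T^*)^2\mid\sigma=\sigma_0]\le\mathbb EF(Z_{\sigma_0})^2.$$

*(ii) The law of $\operatorname{supp}T^*$ is invariant under permutations of $[m]$.*

*(iii) $\Pr[\,|\operatorname{supp}T^*|>t\,]\le\delta$.*

**Proof.**

*One coordinate.* Given $\beta\in[-1,1]$, let $b=\lceil M|\beta|\rceil/M$. A *sparse substitute* for $\beta$ equals $\operatorname{sgn}(\beta)/b$ with probability $|\beta|b$, and zero otherwise. For $\beta=0$ it is always zero.

The substitute has mean $\beta$ and second moment at most one. It is nonzero with probability at most $\beta^2+1/M$. As $\beta$ varies, only $2M$ nonzero values occur.

*Construction.* Let $J_1,\dots,J_M$ be independent Bernoulli($p$) variables, independent of $Z$. We define $T_i$ and $H_i=(J_i,T_i)$ in the order $i=M,M-1,\dots,1$. Having defined $H_{>i}$, put
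$$\beta_i=\mathbb E[Z_i\mid Z_{<i},H_{>i}].$$
If $J_i=1$, let $T_i$ be a sparse substitute for $\beta_i$, drawn with fresh randomness. Otherwise let $T_i=0$.

The joint law factors as
$$\Pr[Z=z,H=h]=2^{-M}f(z)\prod_jK_j(h_j\mid z_{<j},h_{>j}),$$
where $K_j$ is the kernel used at step $j$. The factors with $j\le i$ do not involve $z_{\ge i}$. Conditioning on $H_{\le i}$ therefore leaves the law of $Z_i$ given $(Z_{<i},H_{>i})$ unchanged, and
$$\mathbb E[Z_i\mid Z_{<i},H]=\beta_i.\tag{4}$$

*Moments.* Fix $J$, and let $F$ be multilinear in the variables indexed by $S=\{i:J_i=1\}$. We replace $Z_i$ by $T_i$, one index $i\in S$ at a time, in decreasing order.

Condition on $(Z_{<i},H_{>i},J)$. Then $F(Z_{<i},y,T_{>i})=a_0+a_1y$ with fixed coefficients. Both $Z_i$ and $T_i$ have conditional mean $\beta_i$, the former by (4). Moreover $Z_i^2=1$, while $T_i^2$ has conditional mean at most one. The replacement thus preserves the mean of $F$ and does not increase its second moment. Hence
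$$\mathbb E[F(T)\mid J]=\mathbb EF(Z),\qquad\mathbb E[F(T)^2\mid J]\le\mathbb EF(Z)^2.\tag{5}$$

*Support size.* Each nonzero $T_i$ reveals information about the remaining coordinates, and this may cause further nonzero entries. We must show that the cascade stays small. Put
$$s=|\operatorname{supp}T|,\qquad Y=\sum_{i=1}^M\beta_i^2,\qquad L=\prod_{i=1}^M(1+\beta_iZ_i).$$
We prove three inequalities, for $\lambda>0$ and $0<\theta<1$.

First, condition on $Z$ and expose $H_M,\dots,H_1$. At step $i$, the probability that $T_i\ne0$ is at most $p(\beta_i^2+1/M)$. Therefore
$$\mathbb E\exp\big(\lambda s-(e^\lambda-1)p(Y+1)\big)\le1.\tag{6}$$

Second, condition on $H$ and expose $Z_1,\dots,Z_M$, in the opposite order. By (4), the conditional mean of $(1+\beta_iZ_i)^{-\theta}$ is
$$\tfrac12\big[(1+\beta_i)^{1-\theta}+(1-\beta_i)^{1-\theta}\big]\le1-\tfrac12\theta(1-\theta)\beta_i^2.$$
The inequality holds because $\binom{1-\theta}{2j}<0$ for all $j\ge1$. Therefore
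$$\mathbb E\big[L^{-\theta}e^{\theta(1-\theta)Y/2}\big]\le1.\tag{7}$$

Third, (4) shows that $L$ is the conditional density of $Z$ given $H$, evaluated at $Z$. Since $J$ is independent of $Z$, Bayes' rule gives
$$L=f(Z)\,\frac{\Pr[T\mid Z,J]}{\Pr[T\mid J]}\le\frac{e^\varepsilon}{\Pr[T\mid J]}.$$
Summing over all possible values of $T$, we obtain
$$\mathbb E\big[Le^{-\ell s}\big]\le e^\varepsilon(1+2Me^{-\ell})^M\le e^{\varepsilon+1}.\tag{8}$$

Take $\lambda=\zeta/12$ and $\theta=2p\lambda(1+\lambda)$. We have $p\le\lambda/\ell\le1/24$ and $e^\lambda-1\le\lambda(1+0.6\lambda)$. It follows that
$$(e^\lambda-1)p\le\theta(1-\theta)/2,\qquad\theta\ell\le3\lambda^2.$$
Apply Hölder's inequality to the variables in (6), (7) and (8), with weights $1/4$, $1/4$ and $\theta/4$. The powers of $L$ cancel, and the coefficient of $Y$ is nonnegative. This gives
$$\mathbb E\,e^{\lambda(1-3\lambda)s/4}\le e^{\theta(\varepsilon+2)/4}.$$
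Now $\lambda(1-3\lambda)\ge\zeta/16$ and $\theta\le(2+\zeta)p\lambda(1-3\lambda)$. By Markov's inequality,
$$\Pr\big[s>(2+\zeta)p(\varepsilon+2)+y\big]\le e^{-\zeta y/64}.\tag{9}$$

*Conclusion.* The event $|S|\ge m$ has probability at least $1/2$, since $m$ is a median of $|S|$. Condition on this event, let $\sigma$ be a uniform injection of $[m]$ into $S$, and put $T^*=T_\sigma$.

Then $\sigma$ is uniform among injections into $[M]$, and (ii) holds. The conditioning and the choice of $\sigma$ use only $J$ and fresh randomness, so (5) gives (i). Finally, (iii) follows from (9) with $y=(64/\zeta)\ln(2/\delta)$, because $2(2+\zeta)p\le\ln2$. ∎

### 4.2 Reconstruction from a Sample

**Lemma 5.** *Let $k\le m$, with $m$ and $t$ as in (3). Suppose that a matrix $A$ of amplification $e^\varepsilon$ has an $(\alpha,\kappa)$-reconstruction of $g$. Let $B$ be a uniform $t$-subset of $[m]$. There is a function $h(B,x)$, depending on $x$ only through $x_{B\cap[k]}$, such that for every $x\in\{\pm1\}^k$,*
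$$|\mathbb Eh(B,x)-g(x)|\le\alpha+\sqrt{\kappa\delta},\qquad\mathbb Eh(B,x)^2\le\kappa.$$

**Proof.** Let $U$ be a uniform record, $V$ its report, and $\sigma':[k]\to[M]$ an independent uniform injection. With signs $a=x\circ U_{\sigma'}$, the query $q_{\sigma',a}$ takes the value $g(x)$ at $U$. Conditioning on $(U,\sigma')$ shows that
$$R_{\sigma',\,x\circ U_{\sigma'}}(V)\tag{10}$$
has mean within $\alpha$ of $g(x)$ and second moment at most $\kappa$.

Given $V=v$, the density of $U$ is at most $e^\varepsilon$. Draw $(\sigma,T^*)$ from Lemma 4 for this density. Extend $R_{\sigma',a}(v)$ multilinearly in $a$, and put
$$W_x=R_{\sigma|_{[k]},\;x\circ T^*_{[k]}}(V).$$
By (i), $W_x$ has the same mean as (10), and its second moment is at most $\kappa$. It depends on $x_i$ only if $T_i^*\ne0$. The law of $(V,\sigma,T^*)$ does not depend on $x$.

If $|\operatorname{supp}T^*|\le t$, enlarge the support uniformly at random to a $t$-set $B$. Otherwise choose $B$ uniformly and replace $W_x$ by zero. By (ii), $B$ is uniform. By (iii) and Cauchy–Schwarz, the mean of $W_x$ changes by at most $\sqrt{\kappa\delta}$. Take $h(B,x)=\mathbb E[W_x\mid B]$. ∎

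## 5 Implementation with the Gamma-Diagonal Matrix

Lemma 5 reads the sampled attributes exactly. The cost of reading them through the gamma-diagonal matrix is governed by its condition number $c$.

**Lemma 6.** *Let $v$ be the gamma-diagonal perturbation of a value $z$. For a function $h$ with uniform average $\bar h$, put $\hat h(v)=\bar h+c\,(h(v)-\bar h)$. Then*
$$\mathbb E\hat h(v)=h(z),\qquad\mathbb E\hat h(v)^2\le(2c-1)h(z)^2+2c(c-1)\,\overline{h^2}.$$

**Proof.** The matrix keeps $z$ with probability $1/c$, and otherwise outputs a uniform value. This gives the mean. It also gives
$$\mathbb E\hat h^2=h(z)^2+(c-1)(h(z)-\bar h)^2+c(c-1)\big(\overline{h^2}-\bar h^2\big).$$
Now use $(h(z)-\bar h)^2\le2h(z)^2+2\bar h^2$. ∎

In particular, consider an estimator based on $(D,u_D)$ that vanishes whenever $c>c_0$. Passing to the perturbed value preserves its mean and multiplies its worst-case second moment by at most $2c_0^2-1$.

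**Proof of Theorem 2.** Put $\zeta=\eta/20$ and $m=\lfloor\zeta M/(12\ell)\rfloor$. Then $p=\Theta(1/\ln M)$, and $k\le m$ for large $M$. Apply Lemma 5 with $\delta/4$ in place of $\delta$. The resulting $h$ has bias at most $\alpha+\sqrt{\kappa\delta}/2$. Fix a query $(\sigma,a)$ and put $x=a\circ u_\sigma$.

*Case (a).* Choosing $K$ large makes $p\varepsilon/\ln(1/\delta)$ as large as we wish. In particular, $t\le(2+2\zeta)p\varepsilon$. Take $\mu=\min\{1,(2+3\zeta)\varepsilon/M\}$.

Extend $\sigma$ arbitrarily to an injection of $[m]$. By Chebyshev's inequality, the event
$$\mathcal E=\big\{|\sigma^{-1}(D)|\ge t\ \text{ and }\ |D|\le(2+4\zeta)\varepsilon\big\}$$
has probability at least $1-\zeta$ for large $K$.

On $\mathcal E$, average $h(B,x)$ over the $t$-subsets $B$ of $\sigma^{-1}(D)$, and divide by $\Pr[\mathcal E]$. Off $\mathcal E$, output zero. Conditionally on $\mathcal E$, a random such $B$ is uniform, by symmetry. So this estimator has the same mean as $h$, and second moment at most $\kappa/(1-\zeta)$.

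On $\mathcal E$ we have $2^{|D|}\le\gamma^{\ln4+3\zeta}$. At amplification $\gamma^{\ln4+\eta}$, the condition number is therefore at most $1+\zeta$ for large $K$. Lemma 6 bounds the final second moment by
$$\frac{2(1+\zeta)^2-1}{1-\zeta}\,\kappa\le(1+\eta)\kappa.$$

*Case (b).* Here $t=O(\ln(1/\delta))$. Let $n$ be the largest integer with $\Pr[|B\cap[k]|\ge n]>\delta/4$. This probability is at most $2^t(k/m)^n$. Also $\ln(m/k)\ge\frac13\ln(M/k)$ for large $M$. Hence
$$n=O\big(\ln(1/\delta)/\ln(M/k)\big).\tag{11}$$
Replace $h$ by zero when $|B\cap[k]|>n$. This adds at most $\sqrt{\kappa\delta}/2$ to the bias. If $n=0$, a constant estimator now suffices. Otherwise take $\mu=n/M\le1/2$.

For $I\subseteq[k]$ with $|I|\le n$, we have
$$w(I):=\Pr[B\cap[k]=I]\le(t/m)^{|I|},\qquad w'(I):=\Pr[D=\sigma(I)]\ge\mu^{|I|}4^{-n}.$$
If $D=\sigma(I)$ for such an $I$ with $w(I)>0$, output
$$\frac{w(I)}{w'(I)}\,\mathbb E[h\mid B\cap[k]=I].$$
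Otherwise output zero. The mean is unchanged. Since $n\le t$, the second moment grows by a factor of at most $4^n(t/(pn))^n$. Lemma 6, with $c\le1+2^n$, contributes a further factor of at most $32^n$.

Finally, $n\ln(t/n)\le n\ln\ln M+t/\ln M$. The logarithm of the total factor is thus $O(n\ln\ln M+t/\ln M)$, and (11) completes the proof. ∎

## 6 Application to Association Rule Mining

Association rules are computed from itemset supports. For these queries we can find the optimum at every length, and sampling attains it with no increase in $\gamma$.

In this section the attributes have arbitrary finite domains, each of size at least two. An itemset specifies the values of some attributes. Here and in Section 7.1, the error $\alpha\le1/50$ is fixed, and implied constants may depend on it.

One client never suffices in these problems, since she cannot distinguish distributions at total variation distance $3\alpha$. We may therefore absorb additive constants in lower bounds on $\ln N$.

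**Theorem 7.** *Let $1\le k\le M$ and $1\le\varepsilon\le M$, and put $d=\min\{\sqrt k,M/\varepsilon\}$. Let $N^*$ be the least number of clients in a protocol of amplification $e^\varepsilon$ that is $\alpha$-accurate for the itemsets of length at most $k$. Then*
$$\ln N^*=\Theta\Big(d\,\ln\frac{eM}{d\max\{\varepsilon,d\}}\Big).$$
*The upper bound is attained by sampled gamma-diagonal perturbation of hashed attributes.*

**Proof.** Write $b=\max\{\varepsilon,d\}$ and $\Lambda=M/(db)$. Note that $\Lambda\ge1$.

*Upper bound.* Each client hashes each attribute to $Q=\lceil4/\alpha\rceil$ values, using fresh public random functions. She samples attributes at rate $\mu=b/(Q^2M)$ and applies the gamma-diagonal matrix on $Q^{|D|}$ values. Its condition number satisfies
$$\mathbb Ec^2\le2+2e^b/(\gamma-1)^2\le4e^d.$$

Fix an itemset, and let $w$ count its attributes on which the hashed record disagrees with the hashed itemset. A supporting record has $w=0$. Any other record has $w=0$ with probability at most $\alpha/4$.

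Put $a=\lceil\ln(8/\alpha)\rceil$, $n=\lceil3aQ^2d\rceil$, $L=n^2$ and $\nu=an$. With $C_\nu$ the Chebyshev polynomial of degree $\nu$, define
$$F(w)=C_\nu\Big(\frac{L+1-2w}{L-1}\Big)\Big/\,C_\nu\Big(\frac{L+1}{L-1}\Big).$$
The denominator is at least $e^{2a}/2\ge4/\alpha$. Thus $F(0)=1$, $|F|\le1$ on $[0,L]$, and $|F|\le\alpha/4$ on $[1,L]$.

If $d=\sqrt k$, then $w\le L$ always. Otherwise $b=\varepsilon$ and $\mu=1/(Q^2d)\ge3\nu/L$. In that case, for $w>L$,
$$|F(w)|\le(\alpha/4)(6w/L)^\nu\le(\alpha/4)e^{\mu w}.$$
In both cases, $F(w)(1-\mu)^w$ is within $\alpha/4$ of the indicator of $w=0$.

Let $j\sim\mathrm{Bin}(w,\mu)$ be the number of sampled disagreements, and let $\Delta$ be the forward difference operator. By Newton's formula, the estimator
$$h=\Delta^jF(0)\,\big((1-\mu)/\mu\big)^j$$
has mean $F(w)(1-\mu)^w$.

The Markov brothers' inequality [22] implies that a polynomial of degree $\nu$ bounded by one on $[0,L]$ has $j$th derivative at most $(2\nu^2/L)^j/j!$ in absolute value there. Since $\nu\le L$, the same bound holds for $|\Delta^jF(0)|$. Hence
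$$|h|\le\max_{j\le\nu}\frac{(2a^2/\mu)^j}{j!}\le\Big(e\max\Big\{1,\frac{2a^2}{\mu\nu}\Big\}\Big)^\nu=(e\Lambda)^{O(d)}.$$
Lemma 6 now gives an $(\alpha/2,(e\Lambda)^{O(d)})$-reconstruction.

*Lower bound.* To cover lengths above $M/\ln^2M$ as well, we use a direct Fourier argument. Restrict each attribute to two values. For any $k'\le k$, Lemma 1 gives a $(1/10,\kappa)$-reconstruction of $\mathrm{AND}_{k'}$ with $\kappa=O(N^*)$.

Let $f_v$ be the density of a uniform record given report $v$. Let $\hat R_{\sigma,v}$ denote the Fourier transform of $a\mapsto R_{\sigma,a}(v)$. The mean of (10) is the polynomial
$$\sum_{I\subseteq[k']}\mathbb E\big[\hat R_{\sigma,V}(I)\,\hat f_V(\sigma(I))\big]\prod_{i\in I}x_i .$$

Let $d'$ be the least degree of a polynomial that approximates $\mathrm{AND}_{k'}$ within $1/3$. Nisan and Szegedy [20] proved that $d'=\Omega(\sqrt{k'})$. The terms of degree at least $d'$ must therefore sum to at least $1/5$ in absolute value at some $x$. By Cauchy–Schwarz and Parseval,
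$$\frac1{25}\le\kappa\;\mathbb E\sum_{I\subseteq[M],\,|I|\ge d'}(k'/M)^{|I|}\hat f_V(I)^2.$$

For $0<\rho\le1$, hypercontractivity [21] gives $\sum_I\rho^{|I|}\hat f_v(I)^2\le\|f_v\|_{1+\rho}^2\le e^{2\rho\varepsilon}$. Take $\rho=\min\{1,d'/\varepsilon\}$. Provided that $k'/M\le\rho$, we obtain
$$\kappa\ge\frac1{25}\Big(\frac{\rho M}{e^2k'}\Big)^{d'}.$$
Choose $k'=\lfloor c_0d^2\rfloor$ for a small absolute constant $c_0$. If $k'\ge1$, then $k'/\rho\le db/e^3$, and so $\kappa\ge(e\Lambda)^{\Omega(d)}/25$. Otherwise $d=O(1)$, and taking $k'=1$ gives $\kappa=\Omega(\Lambda)$. ∎

For $k=M$ the theorem reads
$$\ln N^*=\Theta\big(\min\{\sqrt M,\ M/\varepsilon\}\big).$$
Raising $\varepsilon$ from $1$ to $\sqrt M$ thus changes only the constant in the exponent. Polynomially many clients suffice exactly when $\varepsilon=\Omega(M/\ln M)$.

## 7 Performance Analysis

### 7.1 Profile-Matching Queries

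The Fourier argument above is useful when the approximate degree of the template exceeds $\varepsilon k/M$. Up to a constant, this is the number of queried attributes that a sampled report contains. Theorem 2 has no such restriction, as the following example shows.

Let $\bar x$ be the average of $x_1,\dots,x_k$. Define $g_\tau(x)$ to be $0$ for $\bar x\le-\tau$, to be $1$ for $\bar x\ge\tau$, and to be linear in $\bar x$ in between. Its queries ask what fraction of the clients match most of a given profile, with margin $\tau$.

**Theorem 8.** *Let $M$ be sufficiently large, $k\le M/\ln^2M$ and $k^{-1/2}\le\tau\le1/20$. Suppose that $r=\varepsilon k/M$ lies between $1/\tau$ and $1/\tau^2$. The least number $N^*$ of clients in an $\alpha$-accurate protocol for $g_\tau$ of amplification $e^\varepsilon$ satisfies*
$$\ln N^*=\Theta\Big(\frac{M}{\varepsilon k\tau^2}\Big).$$

**Proof.**

*Upper bound.* Extend $g_\tau$, as a function of $\bar x$, by reflection to period four. The extension has Lipschitz constant $1/(2\tau)$ and total variation two per period. Convolution with the Jackson kernel [23] approximates it within $\alpha/4$ by
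$$\sum_{|j|\le n}c_je^{\mathrm i\pi j\bar x/2},\qquad n=O(1/\tau),\qquad |c_j|\le1/|j|\ \ (j\ne0).$$

Sample at rate $\mu=\varepsilon/(4M)$. Estimate $e^{\mathrm i\omega\bar x}$ by the product of $1+(e^{\mathrm i\omega x_i/k}-1)/\mu$ over the sampled queried attributes. This estimator is unbiased. Its variance is at most $e^y-1\le ye^y$, where $y=4\omega^2/r$.

Take the real part of the corresponding sum. Its standard deviation is at most
$$O(n/\sqrt r)\,e^{O(n^2/r)}=e^{O(1/(r\tau^2))}.$$
Set it to zero when $|D|>\varepsilon$, which happens with probability at most $(e/4)^\varepsilon$. Since $\varepsilon\ge(\ln^2M)/\tau$ and $1/(r\tau^2)\le1/\tau$, the added bias is $o(1)$. Finish by applying Lemma 6 with $c\le3$.

*Lower bound.* We may assume that $\ln N^*\le1/\tau$, since otherwise the claim holds. Apply Lemma 1, and then Theorem 2 with $\delta=\Theta(1/N^*)$. As $\varepsilon\ge(\ln^2M)/\tau$, case (a) applies.

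Average out the perturbation noise and the unqueried attributes. We obtain an estimator $h(B,x_B)$, where $B\subseteq[k]$ is sampled at a rate $\mu\le3r/k$. Its bias is at most $6\alpha$, and its second moment is at most some $\kappa=O(N^*)$, with $\kappa\ge1$.

Let $F(z)$ be the mean of $h$ when the $x_i$ are independent with mean $z$. This is a polynomial in $z$, bounded by $2$ on $[-1,1]$. Chebyshev's inequality gives $F(5\tau)-F(-5\tau)\ge1/2$. Hence $F'(z_0)\ge1/(20\tau)$ at some $|z_0|\le1/4$.

For complex $z=z_1+\mathrm iz_2$ with $|z_1|\le1/2$, we have
$$F(z)=\mathbb E_{z_1}\Big[h\prod_{i\in B}\frac{1+zx_i}{1+z_1x_i}\Big].$$
By Cauchy–Schwarz,
$$|F(z)|^2\le\kappa\Big(1+\frac{\mu z_2^2}{1-z_1^2}\Big)^k\le\kappa e^{4rz_2^2}.$$
Put $\Lambda=\ln(e\kappa)$ and $\rho=\min\{1/4,\sqrt{\Lambda/r}\}$. Then $|F|\le e^{3\Lambda}$ on the disc of radius $\rho$ about $z_0$.

In either half-disc, the harmonic measure of the semicircle, seen from distance $y$ from the center, is at most $(4/\pi)\arctan(y/\rho)\le2y/\rho$. Since $\ln|F|$ is subharmonic, $|F|\le2e^6$ within distance $\rho/\Lambda$ of $z_0$. Cauchy's estimate now gives
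$$1/\tau=O(\Lambda/\rho)=O\big(\max\{\Lambda,\sqrt{\Lambda r}\}\big).$$
As $r\ge1/\tau$, we conclude that $\Lambda=\Omega(1/(r\tau^2))$. ∎

### 7.2 The Exponent ln 4

**Proposition 9.** *Theorem 2(a) becomes false if $\ln4$ is replaced by any smaller constant.*

**Proof.** Take $g(x)=x_1$, $\varepsilon=\sqrt M$ and $\delta=M^{-2}$, and let $M\to\infty$.

We use a variant of a mechanism from [7]. Report $v=u\circ Z$. With probability $1/M$, the noise $Z$ is uniform on the cube. Otherwise it is uniform on $\{z:\sum_iz_i=\rho M\}$.

The density of $Z$ lies between $1/M$ and $(M+1)e^{M\rho^2/2+O(M\rho^4)}$. Amplification $e^\varepsilon$ therefore allows $\rho^2=(2-o(1))\varepsilon/M$. Rescaling $v_j$ gives an unbiased reconstruction of $u_j$ with $\kappa=(1+o(1))M/(2\varepsilon)$.

Now apply $G(\mu,\gamma')$, with any $\mu$ and any $\gamma'\ge4$, to a uniform record $U$. Given the report, $U_j$ has mean $\pm1/c$ if $j\in D$, and mean zero otherwise. An $(o(1),\kappa')$-reconstruction $R$ must therefore satisfy
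$$1-o(1)\le(\mathbb E[RU_j])^2\le\frac{\kappa'\,\mathbb E[|D|/c^2]}{M}\le\frac{\kappa'\log_2\gamma'}{M}.$$
The last step uses $c\ge\max\{1,2^{|D|}/\gamma'\}$. For $\gamma'=\gamma^\xi$, this gives $\kappa'\ge(\ln4/\xi-o(1))\kappa$. ∎

## 8 Related Work

The matrix formulation, the gamma-diagonal matrix and the idea of drawing the matrix at random are taken from [1]. There the draw is kept secret, whereas here it is disclosed. Sampling attributes before perturbing them is established practice [10, 11]. Our contribution is the proof of its near-optimality for arbitrary templates.

Edmonds, Nikolov and Ullman [4] characterize non-interactive sample complexity up to logarithmic factors for arbitrary workloads, when $\varepsilon$ is below a small constant. Their workloads are more general than ours, but their characterization does not cover large $\varepsilon$. McKenna et al. [5] optimize matrices numerically. Optimality results for large $\varepsilon$ include those for histograms [6] and for means [7–9].

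For itemsets at small $\varepsilon$, the lower bound $(M/k)^{\Omega(\sqrt k)}$ is proved in [4]. Theorem 7 supplies the dependence on $\varepsilon$ by combining known methods. The use of Chebyshev approximation comes from work on private marginals [18, 19]. An estimator of cost $\exp(O(1/\mu))$ under erasures is known from population recovery [12].

The random embedding (10) follows the pattern matrix method [16]. The hypercontractive estimate in Section 6 follows the analysis of hidden matching [17]. That problem has been generalized to other predicates on blocks [24, 25].

The one-coordinate step of Lemma 4 is an estimator version of a known comparison. A channel that reveals a bit with probability $\beta^2$ is less noisy than a symmetric channel with correlation $\beta$, and this comparison extends to independent coordinates [15]. Lemma 4 handles arbitrary dependence, by exploiting the random choice of coordinates. Its use of forward and backward martingales is in the spirit of Lyons and Zheng [26].

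## 9 Conclusions and Future Work

For templates on at most $M/\ln^2M$ Boolean attributes, designing a non-interactive perturbation matrix reduces to choosing a sampling rate, up to the losses stated in Theorem 2. Consequently, a lower bound for random sampling yields a lower bound for every matrix of bounded amplification.

Several questions remain open. We do not know whether Theorem 2 extends to $k$ proportional to $M$, or what the right exponent is for larger attribute domains. A different scheme might achieve an exponent below $\ln4$. Finally, our constants are large, and the general conversion of estimators is not computationally efficient, although the client's procedure is.

## References

1. S. Agrawal and J. Haritsa. A framework for high-accuracy privacy-preserving mining. arXiv:cs/0407035, 2004.
2. A. Evfimievski, J. Gehrke and R. Srikant. Limiting privacy breaches in privacy preserving data mining. PODS, 2003.
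3. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? FOCS, 2008.
4. A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. arXiv:1911.08339.
5. R. McKenna, R. Maity, A. Mazumdar and G. Miklau. A workload-adaptive mechanism for linear queries under local differential privacy. arXiv:2002.01582.
6. M. Ye and A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. arXiv:1810.07283.
7. A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor and R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.
8. J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.
9. H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. arXiv:2205.02466.
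10. G. Cormode, T. Kulkarni and D. Srivastava. Marginal release under local differential privacy. SIGMOD, 2018.
11. N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE, 2019.
12. Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.
13. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
14. A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. Annals of Statistics, 2009.
15. Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
16. A. Sherstov. The pattern matrix method. SIAM Journal on Computing, 2011.
17. D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
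18. J. Thaler, J. Ullman and S. Vadhan. Faster algorithms for privately releasing marginals. ICALP, 2012.
19. K. Chandrasekaran, J. Thaler, J. Ullman and A. Wan. Faster private release of marginals on small databases. ITCS, 2014.
20. N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.
21. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
22. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
23. R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
24. J. Doriguello and A. Montanaro. Exponential quantum communication reductions from generalizations of the Boolean Hidden Matching problem. arXiv:2001.05553.
25. M. Bun, J. Doriguello, J. Kallaugher and N. Voronova. Characterizing quantum advantage for generalizations of the Boolean Hidden Matching problem. arXiv:2610.06789.
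26. T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158, 1988.
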